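# Metric Entropy and Minimax Regret in Quantum Kernel Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit optimization when the mean reward has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a pure-state fidelity quantum kernel. For $K$ actions and a shift-invariant $n$-qubit kernel with frequency set $\Omega$, Huang, Tan and Jose (2026) obtained regret $\tilde O(\min\{\sqrt{4^nKT},\,|\Omega|\sqrt K\,T^{3/4}\})$ for fixed $B$. General kernel theory gives $\tilde O(\min\{\sqrt{dT\log K},\,d\sqrt T\})$, where $d$ is the effective dimension, and $d\sqrt T$ is tight for arbitrary kernels. We show that fidelity kernels admit polynomially smaller bounds, because their metric entropy is controlled by $\sqrt d$ rather than $d$. On every action set we obtain regret $\tilde O(d^{3/4}\sqrt T)+O(B^{1/2}d^{1/4}T^{3/4})$, and also $\tilde O(M^{3/4}\sqrt T)$ for a kernel of rank $M$. For $B^2T\ge d^2\log^2d$ and $K\ge\mathrm{poly}(d)$, a matching lower bound shows that the minimax regret over these kernels is
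$$\Theta\big(\min\{T,\ \sqrt{dT\log K},\ d\sqrt T,\ B^{1/2}d^{1/4}T^{3/4}\}\big).$$
We also reduce the factor $|\Omega|$ in the random Fourier feature error to $\tilde O(|\Omega|^{1/4})$, and this exponent is optimal.

## 1 Introduction

Variational eigensolvers, quantum control and state preparation all require tuning a circuit from noisy measurements. Huang et al. (2026) model such tasks as *quantum kernel bandits*. An action $x$ prepares a pure state $\rho(x)$, and its mean reward is $\mathrm{Tr}(H\rho(x))$ for an unknown observable $H$. They identify the information gain $\gamma_T$ of the kernel as the obstacle to learning, and they bound the regret of algorithms built on approximate kernels.

Circuit parameters are continuous, so action sets are typically very large. General-purpose guarantees then pay one of two prices:

- Bounds of order $\sqrt{T\gamma_T\log K}$ grow with the number $K$ of actions.
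- Bounds that hold for every action set have order $\gamma_T\sqrt T$, which is vacuous once $\gamma_T\ge\sqrt T$.

We show that fidelity kernels pay less. Their feature map is quadratic in the state vector, so many well-separated states force many feature directions. Our contributions are as follows.

- **An Entropy Inequality for Quantum Kernels.** If a ball of radius $r$ contains $e^L$ pure states at mutual distance at least $r/2$, the effective dimension is at least of order $\min\{L^2,B^2Tr^4\}$. This gives a covering bound with no dependence on the number of qubits or parameters (Theorem 1).
- **Regret Below the General-Kernel Rate.** We prove two new bounds for every fidelity kernel and every action set (Theorem 2). For fixed $B$, the regret is sublinear whenever $\gamma_T=o((T/\log T)^{2/3})$.
- **Sharper Kernel Approximation.** The same inequality improves the random Fourier feature (RFF) error bound of Huang et al. (Theorem 3).
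- **Matching Lower Bounds.** For $B^2T\ge d^2\log^2d$, shift-invariant kernels attain our effective-dimension bound up to a constant. They also show that the exponent $3/4$ of the rank is optimal (Theorem 4).

The table compares the bounds for $B=1$, suppressing logarithms in $T$. Here $d=O(\gamma_T)$ and $d\le M\le4^n$.

| Source | Regret |
|---|---|
| Huang et al. (2026), shift-invariant kernels | $\min\{\sqrt{4^nKT},\ \lvert\Omega\rvert\sqrt K\,T^{3/4}\}$ |
| General kernel bandits | $\min\{\sqrt{dT\log K},\ d\sqrt T\}$ |
| A net of all states, as in Jang et al. (2021) | $\sqrt{2^ndT}$ |
| **Theorem 2** | $\min\{M^{1/4}\sqrt{dT},\ d^{3/4}\sqrt T+d^{1/4}T^{3/4}\}$ |

**Related Works:** GP-UCB has regret $\tilde O(\gamma_T\sqrt T)$ (Srinivas et al., 2010; Chowdhury and Gopalan, 2017). The linear kernel shows that this is tight in general (Lattimore and Szepesvári, 2020, Chapter 24). Valko et al. (2013) and Camilleri et al. (2021) obtain $\sqrt{T\gamma_T}$ up to logarithms in $K$ and $T$. Zhang et al. (2026) prove $O(\sqrt{dT\log K})$ even for adversarial rewards. Ma and Scarlett (2026) prove an $\Omega(\sqrt{T\gamma_T/\log T})$ lower bound for every non-constant continuous kernel on a compact domain. These results leave a factor of up to $\sqrt{\min\{\log K,d\}}$ undetermined, and that factor is our subject.

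The closest idea is due to Jang et al. (2021). They observe that the actions of a $d_1\times d_2$ bilinear bandit form a set of dimension $O(d_1+d_2)$, and they run a finite-armed algorithm on a net. For quantum states this argument gives entropy $\tilde O(2^n)$, which already yields our rank bound when $M=4^n$. It uses the ambient Hilbert space, whose dimension can be arbitrarily larger than $\sqrt d$. Our covering bound uses only the spectrum of the kernel.

RFF goes back to Rahimi and Recht (2007). Sweke et al. (2023) and Sahebi et al. (2025) study its prediction risk as a surrogate for quantum models. Misspecified bandit algorithms require a uniform error bound, which is what we prove.

## 2 Problem Setting

### 2.1 Quantum Kernel Bandits

Let $\mathcal X$ be a set of $K$ actions. Each action determines a known unit vector $\psi(x)\in\mathbb C^{2^n}$. Put
$$\rho(x)=\psi(x)\psi(x)^\dagger,\qquad \kappa_Q(x,x')=\langle\rho(x),\rho(x')\rangle=|\psi(x)^\dagger\psi(x')|^2 .$$
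Here $\langle A,A'\rangle=\mathrm{Tr}(AA')$ is the inner product on Hermitian matrices, with norm $\|\cdot\|_2$. The mean reward has RKHS norm at most a known $B$. Equivalently, $f^*(x)=\langle H,\rho(x)\rangle$ for some $H$ with $\|H\|_2\le B$.

In round $t$ the learner chooses $x_t$. It observes a fresh sample $y_t$ from a distribution that depends only on $x_t$, with mean $f^*(x_t)$ and second moment at most $1$. This covers rewards in $[0,1]$, which the SquareCB analysis of Huang et al. assumes. After rescaling, it covers any i.i.d. noise of finite variance. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_xf^*(x)-f^*(x_t)\Big).$$

We use the trace distance
$$\Delta(x,x')=\sqrt{1-\kappa_Q(x,x')}=\|\rho(x)-\rho(x')\|_2/\sqrt2\le1,$$
for which $f^*$ is $\sqrt2B$-Lipschitz. An *$\epsilon$-net* is a subset of $\mathcal X$ that has a point within distance $\epsilon$ of every action. Its least size is $\mathcal N(\epsilon)$. We take $K$ finite. Regret bounds that do not involve $K$ extend to infinite sets by restriction to a fine net. The symbols $c,C$ denote positive absolute constants.

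### 2.2 Effective Dimension and Existing Guarantees

For a distribution $\pi$ on $\mathcal X$, let $\Sigma_\pi=\mathbb E_\pi[\rho(x)\otimes\rho(x)]$, meaning the operator $A\mapsto\mathbb E_\pi[\langle\rho(x),A\rangle\rho(x)]$. The *effective dimension* and the *rank* are
$$d(\tau)=\max_\pi\mathrm{Tr}\big[\Sigma_\pi(\Sigma_\pi+\tau^{-1}I)^{-1}\big],\qquad M=\dim\mathrm{span}\{\rho(x):x\in\mathcal X\}.$$
Thus $d(\tau)\le\min\{\tau,M\}$ and $M\le\min\{K,4^n\}$. Appendix A recalls why $d(B^2T)\le3\max\{1,B^2\}\gamma_T$.

The kernel is *shift-invariant* if $\kappa_Q(x,x')=\sum_{\omega\in\Omega}c_\omega e^{i\omega\cdot(x-x')}$ for a symmetric probability distribution $(c_\omega)$ on a finite set $\Omega$. Then $M\le|\Omega|$.

For such kernels, let $G$ be the product of the Euclidean radii of $\mathcal X$ and $\Omega$. Theorem 3 of Huang et al. states that, with probability $1-\delta$, $D$ random features approximate $f^*$ uniformly to within
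$$\frac{4B|\Omega|}{\sqrt D}\Big(\sqrt{\log(1/\delta)}+4G\Big).\tag{1}$$
It also bounds the expected regret of SquareCB by
$$\min\Big\{2\sqrt{4^nKT\log(1+T/4^n)},\ \ 2\sqrt K\,T^{3/4}\Big[\sqrt{\log T}+10B|\Omega|\big(\sqrt{\log T}+4G\big)\Big]\Big\}.\tag{2}$$
We improve both statements.

## 3 Balancing Metric Entropy and Discretization Error

### 3.1 Covering Numbers of Fidelity Kernels

The linear kernel on the unit ball of $\mathbb R^M$ has rank $M$ and metric entropy of order $M\log(1/\epsilon)$. Fidelity kernels have quadratically less entropy.

**Theorem 1.** *Let $\tau>0$ and $d\ge\max\{1,d(\tau)\}$. If $6(d/\tau)^{1/4}\le\epsilon\le1$, then*
$$\log\mathcal N(\epsilon)\le512\sqrt d\,\lceil\log_2(1/\epsilon)\rceil .$$
*In particular, $\log\mathcal N(\epsilon)\le512\sqrt M\,\lceil\log_2(1/\epsilon)\rceil$ for every $\epsilon\in(0,1]$.*

Appendix B gives the proof. We place Gaussian weights on a packing of $e^L$ states, centered where the total weight is largest. The resulting distribution is sub-Gaussian. Once the center is projected out, two independent samples have relative overlap of order $L^{-1/2}$. Their projectors then have relative overlap of order $L^{-1}$, which requires on the order of $L^2$ dimensions.

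### 3.2 Net-Based Elimination Algorithm

We run phased elimination on a net $\mathcal A\subseteq\mathcal X$. The routine is a median-of-means version of the method of Camilleri et al. (2021), with a confidence schedule in the spirit of Audibert and Bubeck (2009). The improvement comes from the size of the net.

**Algorithm 1.** The inputs are $\mathcal A$, $T$, $B$ and $d\ge\max\{1,d(B^2T)\}$. Set
$$\tau=B^2T,\qquad\Lambda=\min\{\log(3|\mathcal A|),d\},\qquad J=\lceil\log_2(T+1)\rceil,\qquad\mathcal A_1=\mathcal A .$$
For $j=1,\dots,J$, do the following, stopping after $T$ rounds in total.

1. Put $m_j=2^{j-1}$, $u_j=J-j+1$ and $w_j=13\sqrt{d\Lambda u_j/m_j}$. Put $k_j=\lceil8(\Lambda+u_j)\rceil$ if $\log(3|\mathcal A|)\le d$, and $k_j=8u_j$ otherwise.
2. Choose $\pi_j$ on $\mathcal A_j$ to maximize $\log\det V_j$, where $V_j=\Sigma_{\pi_j}+\tau^{-1}I$. Play $m_j$ independent draws from $\pi_j$.
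3. If $w_j\ge1$, set $\mathcal A_{j+1}=\mathcal A_j$ and go to the next phase.
4. Form $k_j$ disjoint blocks of $\lfloor m_j/k_j\rfloor$ rounds. Let $\hat f_j(x)$ be the median of the block averages of $y_t\langle\rho(x),V_j^{-1}\rho(x_t)\rangle$.
5. Set $\mathcal A_{j+1}=\{x\in\mathcal A_j:\hat f_j(x)\ge\max_{\mathcal A_j}\hat f_j-2w_j\}$.

**Theorem 2.** *Consider any fidelity kernel on any action set. Let*
$$d\ge\max\{1,d(B^2T)\},\qquad\bar d=\max\{1,d(B^4T^2)\}\le M,\qquad\ell=\log(e+B^2T/d).$$
*On a net chosen without knowledge of $f^*$, Algorithm 1 satisfies*
$$\mathbb E[R_T]\le C\min\Big\{\sqrt{dT\log(2K)},\ \ d\sqrt T,\ \ \bar d^{\,1/4}\sqrt{dT\ell},\ \ d^{3/4}\sqrt{T\ell}+B^{1/2}d^{1/4}T^{3/4}\Big\}.\tag{3}$$
*In particular, $\mathbb E[R_T]\le CM^{3/4}\sqrt{T\log(e+B^2T/M)}$ is achievable.*

Appendix C gives the proof and checks that the guarantee is never worse than (2), up to a constant. The first two terms of (3) are the general-kernel rates. The last two are new.

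For shift-invariant kernels, the theorem gives $\tilde O(|\Omega|^{3/4}\sqrt T)$. Compared with the second term of (2), this removes $K$ and $G$ and lowers the exponents of both $|\Omega|$ and $T$.

To compare with general kernels, take $B=1$ and $T=d^2$. The linear kernel in dimension $d$ then forces regret $\Omega(T)$. Every fidelity kernel of effective dimension at most $d$ admits regret $\tilde O(T^{7/8})$.

### 3.3 RFF and Projected Kernel Approximation

Draw frequencies $\omega_1,\dots,\omega_D$ from $(c_\omega)$ and uniform phases $b_1,\dots,b_D\in[0,2\pi]$, all independently. Let $\varepsilon_D$ be the uniform distance on $\mathcal X$ from $f^*$ to the span of the functions $\cos(\omega_j\cdot x+b_j)$.

**Theorem 3.** *For a shift-invariant fidelity kernel and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\varepsilon_D\le CB\sqrt{\frac{\min\{\log K,\ \sqrt{|\Omega|}\log(2|\Omega|D)\}+\log(2/\delta)}{D}}.$$
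*Conversely, for each $n\ge2$ there is an $n$-qubit instance with $D=2^{n-2}$ on which every choice of features has $\varepsilon_D\ge B|\Omega|^{1/4}/(4\sqrt D)$.*

Appendix D gives the proof. For a fixed accuracy, (1) requires on the order of $|\Omega|^2$ features, whereas $\tilde O(\sqrt{|\Omega|})$ suffice.

**Projected kernels.** Theorem 2 of Huang et al. bounds the error $\varepsilon_b$ of projected kernels on $b$ qubits when $H$ is uniform on the sphere $\|H\|_2=B$. Their bound has order $B$ for $b\le n/2$. Theorem 1 implies that, with probability at least $1-\delta$ and for all $b$,
$$\varepsilon_b\le\|f^*\|_\infty\le CB\,2^{-n}\big(M^{1/4}+\sqrt{\log(2/\delta)}\big).\tag{4}$$
In that model the error is exponentially small because the reward itself is. Appendix D also proves (4).

## 4 Minimax Lower Bounds

**Theorem 4.** *There are absolute constants $c,C$ for which the following hold, with noise $N(0,1/2)$ and rewards as in Section 2.1.*

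*(i) Let $d\ge C$, $K\ge d^C$ and $B^2T\ge d^2$. There is a shift-invariant fidelity kernel on at most $K$ actions, with $d(B^2T)\le d$, on which every learner has worst-case expected regret at least*
$$c\min\big\{T,\ \sqrt{dT\log K},\ d\sqrt T,\ B^{1/2}d^{1/4}T^{3/4}\big\}.\tag{5}$$

*(ii) Let $n\ge C$, $K\ge2^{Cn}$ and $B^2T\ge16^n$. There is a shift-invariant $n$-qubit fidelity kernel on at most $K$ actions on which every learner has worst-case expected regret at least*
$$c\min\big\{T,\ \sqrt{4^nT\log K},\ \sqrt{8^nT}\big\}.$$

Appendix E gives the proof. Since $\sqrt{8^n}=(4^n)^{3/4}$, part (ii) shows that the exponent $3/4$ of $M$ and of $|\Omega|$ cannot be lowered. Part (i) determines the minimax rate.

**Corollary 1.** *Let $d\ge C$, $K\ge d^C$ and $B^2T\ge d^2\log^2d$. Among fidelity kernels on at most $K$ actions with $d(B^2T)\le d$, the largest minimax regret equals (5) up to absolute constants. The same holds among shift-invariant fidelity kernels.*

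*Proof.* With $\tau=B^2T$, we have $\ell\le\log d+\log(e+\tau/d^2)\le3\sqrt\tau/d$. Hence $d^{3/4}\sqrt{T\ell}\le\sqrt3\,B^{1/2}d^{1/4}T^{3/4}$. Combine (3), the trivial bound $R_T\le2T$, and (5). ∎

Thus the $T^{3/4}$ term cannot be avoided. For $B=1$ and unrestricted $K$, the rate is $d^{1/4}T^{3/4}$ throughout $d^2\log^2d\le T\le d^3$. It reaches the general-kernel rate $d\sqrt T$ only at $T=d^3$.

## 5 Conclusion

The effective dimension of a fidelity kernel limits how many well-separated states its circuit can prepare. This gives regret bounds polynomially below the general-kernel rate on large action sets, and it reduces the number of random features needed for uniform approximation. Shift-invariant circuits show that the resulting exponents are optimal. Appendix F lists what remains open.

---

# Supplementary Material

## A Effective Dimension and Information Gain

Let $\gamma_T=\max_{x_1,\dots,x_T}\frac12\log\det\big(I+[\kappa_Q(x_s,x_t)]_{s,t}\big)$, with repetitions allowed. The following comparison is standard; compare Zhang et al. (2026, Lemma 8).

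Draw $x_1,\dots,x_T$ independently from $\pi$. Put $U_t=I+\sum_{s<t}\rho(x_s)\otimes\rho(x_s)$ and $z_t=\langle\rho(x_t),U_t^{-1}\rho(x_t)\rangle\le1$. The matrix determinant lemma gives
$$2\gamma_T\ge\sum_t\log(1+z_t)\ge(\log2)\sum_tz_t .$$
Operator convexity and monotonicity of the inverse give $\mathbb Ez_t\ge\mathrm{Tr}[\Sigma_\pi(I+T\Sigma_\pi)^{-1}]$. Summing over $t$ and maximizing over $\pi$ yields $d(T)\le3\gamma_T$. Comparing eigenvalue by eigenvalue gives $d(B^2T)\le\max\{1,B^2\}\,d(T)$.

## B Proof of Theorem 1

### B.1 A Local Packing Inequality

**Lemma 1.** *Let $r\in(0,1]$. Suppose that $S\subseteq\mathcal X$ lies within distance $r$ of an action $x_0$, and that distinct points of $S$ are at distance at least $r/2$. If $L=\log|S|\ge2$, then for every $\tau>0$,*
$$d(\tau)\ge\min\{2^{-18}L^2,\ 2^{-10}\tau r^4\}.$$

The first step adapts the argument by which discrete Gaussians on lattices are shown to be sub-Gaussian (Banaszczyk, 1995). The last step is a regularized form of the trace argument of Welch (1974).

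*Proof.* **A sub-Gaussian distribution on $S$.** Global phases do not affect $\rho$, so assume $\psi(x_0)^\dagger\psi(x)\ge0$ for $x\in S$. Then
$$\|\psi(x)-\psi(x_0)\|^2=2-2\sqrt{1-\Delta(x,x_0)^2}\le2r^2 .$$
Put $\beta=L/(4r^2)$, and for $z\in\mathbb C^{2^n}$ define
$$Z(z)=\sum_{x\in S}e^{-\beta\|\psi(x)-z\|^2}.$$
This function is positive and continuous, and it vanishes at infinity. Fix a global maximizer $z$, and set $\pi(x)=e^{-\beta\|\psi(x)-z\|^2}/Z(z)$. Since $Z(z)\ge Z(\psi(x_0))\ge e^{L/2}$,
$$\pi(x)\le e^{-L/2}\le1/2\qquad\text{for all }x\in S.\tag{6}$$
For every vector $h$, maximality gives
$$1\ge\frac{Z(z+h)}{Z(z)}=e^{-\beta\|h\|^2}\,\mathbb E_\pi\exp\big(2\beta\,\mathrm{Re}\,h^\dagger(\psi(x)-z)\big).$$
For a unit vector $v$, the variable $X=\mathrm{Re}\,v^\dagger(\psi(x)-z)$ therefore satisfies $\mathbb Ee^{tX}\le e^{t^2/(4\beta)}$ for all real $t$. Hence $\Pr(|X|>s)\le2e^{-\beta s^2}$, and integration gives $\mathbb EX^4\le4/\beta^2$. Replacing $v$ by $iv$ handles the imaginary part. Using $(X^2+Y^2)^2\le2X^4+2Y^4$, we obtain for every $v$
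$$\mathbb E_\pi|v^\dagger(\psi(x)-z)|^4\le\frac{16}{\beta^2}\|v\|^4=\frac{2^8r^4}{L^2}\|v\|^4.\tag{7}$$

**Removing the center.** Choose a unit vector $\phi$ with $z\in\mathbb C\phi$. Put $P=I-\phi\phi^\dagger$ and
$$w(x)=P\psi(x)=P(\psi(x)-z).$$
The norm $\|w(x)\|$ is the trace distance between $\rho(x)$ and $\phi\phi^\dagger$. By the triangle inequality, at most one point of $S$ has $\|w(x)\|<r/4$. With (6), this gives
$$a:=\mathbb E_\pi\|w(x)\|^4\ge2^{-9}r^4.\tag{8}$$

**Counting feature directions.** The map $\mathcal P(A)=PAP$ is an orthogonal projection on Hermitian matrices, and $\mathcal P(\rho(x))=w(x)w(x)^\dagger$. The operator $\Gamma=\mathcal P\Sigma_\pi\mathcal P$ therefore has trace $a$.

Let $x,x'$ be independent draws from $\pi$. We have $w(x')^\dagger w(x)=w(x')^\dagger(\psi(x)-z)$. Applying (7) conditionally on $x'$ gives
$$\mathrm{Tr}\,\Gamma^2=\mathbb E|w(x')^\dagger w(x)|^4\le2^8r^4a/L^2 .$$

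Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Gamma$. Since $\Gamma$ is a compression of $\Sigma_\pi$, each $\mu_i$ is at most the corresponding eigenvalue of $\Sigma_\pi$. By Cauchy–Schwarz and (8),
$$d(\tau)\ge\sum_i\frac{\mu_i}{\mu_i+1/\tau}\ge\frac{a^2}{\mathrm{Tr}\,\Gamma^2+a/\tau}\ge\frac{a}{2^8r^4/L^2+1/\tau}\ge\frac1{2^{17}L^{-2}+2^9(\tau r^4)^{-1}}.$$
Bounding the last denominator by twice its larger term proves the lemma. ∎

### B.2 From Packing to Covering

If $\epsilon\le r\le1$, then $2^{-10}\tau r^4\ge6^4d/2^{10}>d$. By Lemma 1, every $r/2$-separated subset of a ball of radius $r$ has $L\le512\sqrt d$. This bound is trivial when $L<2$.

A maximal separated subset covers the ball. So each ball of radius $r$ centered in $\mathcal X$ is covered by at most $e^{512\sqrt d}$ balls of radius $r/2$ centered in $\mathcal X$. The whole action set is a ball of radius $1$. Halving the radius $\lceil\log_2(1/\epsilon)\rceil$ times proves the first claim. For the second, take $d=M$ and $\tau$ sufficiently large. ∎

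## C Proof of Theorem 2

### C.1 Regret on a Fixed Net

**Lemma 2.** *Relative to the best action in $\mathcal A$, Algorithm 1 has expected regret at most $C\sqrt{d\Lambda T}$.*

*Proof.* Condition on the history before a completed phase $j$ with $w_j<1$, and drop the index $j$. Then $k\le17\Lambda u\le m$, so each block has at least $m/(2k)$ rounds.

Differentiating the design objective in the direction of a point mass shows that every active $x$ satisfies
$$\langle\rho(x),V^{-1}\rho(x)\rangle\le\mathrm{Tr}(\Sigma_\pi V^{-1})\le d.\tag{9}$$
Put $Y_t(x)=y_t\langle\rho(x),V^{-1}\rho(x_t)\rangle$. By (9), $V\succeq\tau^{-1}I$ and $m\le T$,
$$|\mathbb EY_t(x)-f^*(x)|=\tau^{-1}|\langle\rho(x),V^{-1}H\rangle|\le B\sqrt{d/\tau}\le\sqrt{d/m}.$$
Also, $\mathbb EY_t(x)^2\le\langle\rho(x),V^{-1}\Sigma_\pi V^{-1}\rho(x)\rangle\le d$.

**Case 1: $\log(3|\mathcal A|)\le d$.** Fix $x$. By Chebyshev's inequality, a block average deviates from its mean by more than $\sqrt{8dk/m}$ with probability at most $1/4$. By Hoeffding's inequality, at least half the blocks do so with probability at most $e^{-k/8}\le e^{-u}/|\mathcal A|$. Take a union bound over $x$, and note that $\sqrt{8dk/m}\le12\sqrt{d\Lambda u/m}$.

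**Case 2: $\log(3|\mathcal A|)>d$.** Let $\xi$ be the centered block average of $y_tV^{-1/2}\rho(x_t)$. Then $\mathbb E\|\xi\|_2^2\le2dk/m$. By (9), the deviation of this block is at most $\sqrt d\|\xi\|_2$ at all active $x$ simultaneously. This quantity exceeds $\sqrt{8d^2k/m}=8\sqrt{d\Lambda u/m}$ with probability at most $1/4$. It does so in at least half the blocks with probability at most $e^{-k/8}=e^{-u}$.

In both cases, $\max_{\mathcal A_j}|\hat f_j-f^*|\le w_j$ except with probability $e^{-u_j}$. Call the exceptional event a *failure* of phase $j$.

**Summing over phases.** Set $w_0=1$, and recall that all gaps are at most $2$. If no phase before $j$ fails, then $\mathcal A_j$ contains a best action of $\mathcal A$, and all its members have gap at most $4w_{j-1}$. If phase $j$ is the first to fail, later actions still belong to $\mathcal A_j$ and obey the same bound.

Since $Te^{-u_j}\le2^{J-u_j}=m_j$ and $2^J\le2T$, the expected regret is at most
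$$\sum_{j=1}^J4w_{j-1}\big(m_j+Te^{-u_j}\big)\le8\sum_{j=1}^Jm_jw_{j-1}\le8+208\sqrt{2d\Lambda T}\sum_{u\ge1}\sqrt{u2^{-u}} .$$
The series converges and $d,\Lambda\ge1$. ∎

### C.2 Choosing the Net

On an $\epsilon$-net, Lemma 2 and the Lipschitz property give
$$\mathbb E[R_T]\le C\sqrt{dT\min\{\log(3|\mathcal A|),d\}}+\sqrt2B\epsilon T.\tag{10}$$
When $\epsilon\ge1$, a single action is a net. We use three choices.

1. Taking $\mathcal A=\mathcal X$ and $\epsilon=0$ gives the first two terms of (3).
2. If $\bar d>d^2$, the third term is at least the second. Otherwise take $\epsilon=6\sqrt{d/\tau}\ge6(\bar d/\tau^2)^{1/4}$. Theorem 1, applied with $(\tau^2,\bar d)$, gives a net with $\log|\mathcal A|\le C\sqrt{\bar d}\,\ell$. The last term of (10) is $6\sqrt{2dT}$. This gives the third term.
3. Take $\epsilon=6(d/\tau)^{1/4}$. Theorem 1 gives a net with $\log|\mathcal A|\le C\sqrt d\,\ell$. The last term of (10) is $6\sqrt2B^{1/2}d^{1/4}T^{3/4}$. This gives the fourth term.

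The learner uses the choice with the smallest bound. Taking $d=M$ in the third term gives the final assertion. ∎

**Comparison with (2).** Let $T\ge2$ and $d=\max\{1,d(\tau)\}$. Then $d\le4^n$ and
$$d\le\max\{1,\sqrt{|\Omega|\tau}\}\le(1+B|\Omega|)\sqrt T .$$
So $\sqrt{dT\log(2K)}$ is at most a constant times the second term of (2). The same holds for the first term of (2) when $T\ge4^n$. When $T<4^n$, that term exceeds $T$, and the trivial bound $2T$ applies.

## D Proof of Theorem 3

### D.1 Upper Bound

Write $\xi=(\omega,b)$ and $\varphi_\xi(x)=\sqrt2\cos(\omega\cdot x+b)$, so that $\kappa_Q(x,x')=\mathbb E[\varphi_\xi(x)\varphi_\xi(x')]$. Expand $f^*=\sum_i\alpha_i\kappa_Q(\cdot,x_i)$ and put $a(\xi)=\sum_i\alpha_i\varphi_\xi(x_i)$. Then $f^*(x)=\mathbb E[a(\xi)\varphi_\xi(x)]$ and $\mathbb Ea^2\le B^2$.

Let $\mathcal A$ be a smallest net of radius $(|\Omega|D^3)^{-1/2}$. By Theorem 1,
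$$\log|\mathcal A|\le\min\{\log K,\ C\sqrt{|\Omega|}\log(2|\Omega|D)\}.$$
Put $u=\log(3|\mathcal A|/\delta)\ge1$, and define
$$\tilde a=a\cdot\mathbf 1\big\{|a|\le B\sqrt{D/u}\big\}\cdot\mathbf 1\big\{c_\omega\ge(|\Omega|D)^{-1}\big\},\qquad\tilde f=\frac1D\sum_{j=1}^D\tilde a(\xi_j)\varphi_{\xi_j}.$$

The first truncation changes the mean by at most $\sqrt2\,\mathbb Ea^2/(B\sqrt{D/u})\le\sqrt2B\sqrt{u/D}$. The second removes an event of probability at most $1/D$. By Cauchy–Schwarz, it changes the mean by at most $\sqrt2B/\sqrt D$.

Each summand has variance at most $2B^2$ and magnitude at most $\sqrt2B\sqrt{D/u}$. Bernstein's inequality and a union bound give $|\tilde f-\mathbb E\tilde f|\le4B\sqrt{u/D}$ on $\mathcal A$, with probability at least $1-\delta$.

Finally, $\sum_\omega c_\omega|e^{i\omega\cdot x}-e^{i\omega\cdot x'}|^2=2\Delta(x,x')^2$. Each retained feature is therefore $2\sqrt{|\Omega|D}$-Lipschitz, and $\tilde f$ is $2BD\sqrt{|\Omega|}$-Lipschitz. Passing from $\mathcal A$ to $\mathcal X$ adds at most $4B/\sqrt D$ to the error. ∎

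### D.2 Lower Bound

Let $m=2^n$, $\mathcal X=\{0,\pi\}^m$ and $\psi(x)=m^{-1/2}(e^{-ix_j})_{j\le m}$. The frequencies are differences of coordinate vectors, so $|\Omega|=m^2-m+1$. Take $f^*=B\kappa_Q(\cdot,0)$, which has norm $B$.

Any $D=m/4$ features involve at most $m/2$ coordinates. Let $x$ equal $\pi$ on exactly $m/2$ unused coordinates and $0$ elsewhere. The features agree at $0$ and $x$, but $f^*(0)=B$ and $f^*(x)=0$. Hence $\varepsilon_D\ge B/2\ge B|\Omega|^{1/4}/(4\sqrt D)$. ∎

### D.3 Proof of (4)

The zero function belongs to every surrogate RKHS, so $\varepsilon_b\le\|f^*\|_\infty$. For $H$ uniform on the sphere of radius $B$ in dimension $4^n$, the variable $\langle H,A\rangle$ has sub-Gaussian norm at most $CB2^{-n}\|A\|_2$ (Vershynin, 2018, Theorem 3.4.6). Apply this to one fixed action and to all increments. Dudley's tail inequality (ibid., Theorem 8.1.6) then gives, with probability at least $1-\delta$,
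$$\|f^*\|_\infty\le CB2^{-n}\Big(\int_0^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+\sqrt{\log(2/\delta)}\Big).$$
By Theorem 1, the integral is at most $CM^{1/4}$. ∎

## E Proof of Theorem 4

### E.1 A Family of Hard Instances

Let $p\le m$ be positive integers, with $p$ a power of two, and let $0<\alpha\le1/2$. On $\lceil\log_2(p+m)\rceil$ qubits, define
$$\psi(x)=\sqrt{\frac{1-\alpha}p}\sum_{j=1}^pe^{-ix_j}|j\rangle+\sqrt{\frac\alpha m}\sum_{j=p+1}^{p+m}e^{-ix_j}|j\rangle.\tag{11}$$
A fixed unitary followed by the encoding gates $e^{-ix_j|j\rangle\langle j|}$ prepares this state. Its kernel is shift-invariant, with $|\Omega|\le(p+m)^2$.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $N$ be an integer such that $L=\log N$ satisfies $C_0\log(2m)\le L\le m/C_0$. Put*
$$\nu=\min\Big\{\frac14,\ \sqrt{\frac{pmL}{32T}}\Big\},$$
*and suppose that $4p\nu^2\le\alpha B^2$. Then (11) has a set of $pN$ actions on which every learner has worst-case expected regret at least $\nu T/16$.*

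We hide a codeword among Gaussian vectors. The comparison with a Gaussian prior is a soft-covering argument (Han and Verdú, 1993), made uniform over all histories because the learner knows the code. The likelihood threshold follows Verdú and Han (1994). Throughout the proof, $C_0$ is sufficiently large.

*Proof.* **The code.** Let $\mu$ be the standard Gaussian measure on $\mathbb R^m$. We claim there are $g_1,\dots,g_N\in\mathbb R^m$ such that, with $s_j=\mathrm{sign}(g_j)/\sqrt m$:

- **(a)** $\|g_j\|\le2\sqrt m$, $\ g_j^\top s_j\ge\sqrt m/2$, and $g_j^\top s_k\le\sqrt m/4$ for all $k\ne j$.
- **(b)** For every polynomial $q$ of degree at most two,
$$\big|N^{-1}\#\{j:q(g_j)>0\}-\mu(q>0)\big|\le N^{-1/3}.$$

Draw the $g_j$ independently from $\mu$. The function $g\mapsto\|g\|_1/\sqrt m$ is $1$-Lipschitz and has mean $\sqrt{2m/\pi}$. By Gaussian concentration, each inequality in (a) fails with probability at most $e^{-m/32}$. So (a) fails with probability at most $3N^2e^{-m/32}\le1/4$.

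For a class of sets of VC dimension $v$, the expected uniform deviation of empirical frequencies from probabilities is at most $C\sqrt{v/N}$ (Vershynin, 2018, Theorem 8.3.23). The sets in (b) have VC dimension at most $\binom{m+2}2$. By Markov's inequality, (b) fails with probability at most $CmN^{-1/6}\le1/4$. Fix a code satisfying both properties.

**Actions and rewards.** Let $h_1,\dots,h_p$ be the normalized rows of a Hadamard matrix. Action $(i,k)$ is the point of $\{0,\pi\}^{p+m}$ whose state vector is $(\sqrt{1-\alpha}\,h_i,\sqrt\alpha\,s_k)$. For $\theta_1,\dots,\theta_p\in\mathbb R^m$, put
$$A=\sum_ih_i\theta_i^\top,\qquad H=\frac{\nu}{2\sqrt{\alpha(1-\alpha)m}}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.$$
Then $f^*(i,k)=\nu\,\theta_i^\top s_k/\sqrt m$. If every $\|\theta_i\|\le2\sqrt m$, then $\|H\|_2^2\le4p\nu^2/\alpha\le B^2$ and $|f^*|\le1/2$. With noise $N(0,1/2)$, such an instance is admissible under Section 2.1.

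Under $\mathbb P_0$, let all the $\theta_i$ be independent with law $\mu$. Under $\mathbb P_{ij}$, set $\theta_i=g_j$ and leave the others Gaussian. We bound an average over this fixed family, so we may condition on the learner's internal randomness.

**Information under the Gaussian prior.** Let $(i_t,k_t)$ be the action in round $t$, and let $T_i=\#\{t:i_t=i\}$. The likelihood of a history factorizes over $i$. Under $\mathbb P_0$, the posterior of $\theta_i$ therefore has density
$$\lambda_i(\theta)\propto\exp\Big(-\sum_{t:i_t=i}\big(y_t-\nu\theta^\top s_{k_t}/\sqrt m\big)^2\Big)$$
with respect to $\mu$. By Bayes' rule, $\lambda_i(g_j)$ is the likelihood ratio $d\mathbb P_{ij}/d\mathbb P_0$ of the history.

The posterior is Gaussian with precision matrix $I+(2\nu^2/m)\sum_{t:i_t=i}s_{k_t}s_{k_t}^\top$. Subtracting its expected entropy from that of the prior gives
$$\mathbb E_0\log\lambda_i(\theta_i)=\frac12\,\mathbb E_0\log\det\Big(I+\frac{2\nu^2}m\sum_{t:i_t=i}s_{k_t}s_{k_t}^\top\Big)\le\frac{\nu^2\,\mathbb E_0T_i}m .$$
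The negative part of $\log\lambda_i(\theta_i)$ has expectation at most $1$, because $z\log(1/z)\le1$ on $(0,1]$. With $\zeta=N^{1/4}$, Markov's inequality gives
$$\frac1p\sum_i\mathbb P_0\big(\lambda_i(\theta_i)>\zeta\big)\le\frac4L\Big(\frac{\nu^2T}{pm}+1\Big)\le\frac18+\frac4L.\tag{12}$$

**Transfer to the code.** For every history, $\log\lambda_i$ is a polynomial of degree at most two. So (b) applies to all superlevel sets of $\lambda_i$. For $z>0$ we have
$$z\mathbf 1\{z\le\zeta\}=\int_0^\zeta\big(\mathbf 1\{z>u\}-\mathbf 1\{z>\zeta\}\big)\,du .$$
Consequently, for every history,
$$\frac1N\sum_j\lambda_i(g_j)\mathbf 1\{\lambda_i(g_j)\le\zeta\}\ge\int\lambda_i\mathbf 1\{\lambda_i\le\zeta\}\,d\mu-2\zeta N^{-1/3}.$$
Taking $\mathbb E_0$ and passing to complements yields
$$\frac1N\sum_j\mathbb P_{ij}\big(\lambda_i(g_j)>\zeta\big)\le\mathbb P_0\big(\lambda_i(\theta_i)>\zeta\big)+2N^{-1/12}.\tag{13}$$

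Let $\hat k$ be the most frequent value among $k_1,\dots,k_T$, with ties broken by index. A change of measure gives
$$\frac1N\sum_j\mathbb P_{ij}\big(\hat k=j,\ \lambda_i(g_j)\le\zeta\big)\le\frac\zeta N\sum_j\mathbb P_0(\hat k=j)=N^{-3/4}.$$
Together with (12) and (13), this shows that
$$\frac1{pN}\sum_{i,j}\mathbb P_{ij}(\hat k=j)\le\frac18+\frac4L+2N^{-1/12}+N^{-3/4}\le\frac14.\tag{14}$$

**From identification to regret.** Draw $(i,j)$ uniformly, and then draw an instance from $\mathbb P_{ij}$. Let $E$ be the event that $\|\theta_{i'}\|\le2\sqrt m$ and $\theta_{i'}^\top s_k\le\sqrt m/4$ for all $i'\ne i$ and all $k$. Its complement has probability at most $p(N+1)e^{-m/32}\le1/4$.

On $E$ the instance is admissible. By (a), action $(i,j)$ then beats every other action by at least $\nu/4$. If also $\hat k\ne j$, at least $T/2$ rounds are suboptimal. By (14), these two events hold together with probability at least $1/2$. Hence $\mathbb E[R_T\mathbf 1_E]\ge\nu T/16$. Since $E$ is determined before play begins, some admissible instance has expected regret at least $\nu T/16$. ∎

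### E.2 Proof of Theorem 4 (i)

Let $\tau=B^2T$, and take
$$p=1,\qquad m=\lfloor d/4\rfloor,\qquad\alpha=\tfrac12\sqrt{d/\tau},\qquad L_0=\min\{\log K,\ m/C_0,\ \sqrt{\tau/d}\},\qquad N=\lfloor e^{L_0}\rfloor .$$
For sufficiently large $C$, the hypotheses give $L_0\ge2C_0\log(2m)$ and $L_0/2\le L\le L_0$. Also $N\le K$, and
$$4\nu^2\le\frac{mL}{8T}\le\frac{\sqrt{d\tau}}{32T}\le\alpha B^2 .$$
Lemma 3 gives regret at least $c\min\{T,\sqrt{dTL_0}\}$, which is (5).

It remains to bound the effective dimension. Let $\mathcal Q$ be the orthogonal projection onto Hermitian $(m+1)\times(m+1)$ matrices supported on the first row and column. It has rank $2m+1$, and $\|(I-\mathcal Q)\rho(x)\|_2=\alpha$ for every $x$. The operator $\Sigma_\pi(\Sigma_\pi+\tau^{-1}I)^{-1}$ is bounded above by both $I$ and $\tau\Sigma_\pi$. Using the first bound on the range of $\mathcal Q$ and the second on its complement gives
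$$d(\tau)\le2m+1+\tau\alpha^2\le d/2+1+d/4\le d .$$
∎

### E.3 Proof of Theorem 4 (ii)

Take $p=m=2^{n-1}$, $\alpha=1/2$, $L_0=\min\{\frac12\log K,\ m/C_0\}$ and $N=\lfloor e^{L_0}\rfloor$. For sufficiently large $C$, the conditions on $L$ hold as before, and $pN\le2^n\sqrt K\le K$. Moreover,
$$4p\nu^2\le\frac{m^3L}{8T}\le\frac{16^n}{8T}\le\alpha B^2 .$$
Lemma 3 gives regret at least $c\min\{T,\sqrt{4^nTL_0}\}$, as required. ∎

## F Limitations and Future Directions

- **Shorter Horizons.** Theorem 2 holds for all $T$. We do not know whether its $d^{3/4}\sqrt T$ term is optimal when $B^2T\ll d^2$. The bound in terms of rank also leaves a gap of $\sqrt\ell$.
- **Size of the Action Set.** The new regret terms improve on general-kernel bounds only when $\log K$ exceeds $\sqrt d$. The lower bounds concern the hardest kernel in each class, and a particular circuit may be easier.
- **Purity.** The assumption of pure states cannot be dropped. The mixed states $\mathrm{diag}(1+x_1,1-x_1,\dots,1+x_m,1-x_m)/(2m)$, with $\|x\|\le1$, have kernel $(m+x\cdot x')/(2m^2)$. This kernel has rank $m+1$ and contains a linear bandit with regret $\Omega(m\sqrt T)$ for large $T$.
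- **Computation and Measurement.** Our results are statistical and assume exact kernel values. The nets may contain $\exp(\tilde O(\sqrt M))$ actions. Attaining these rates efficiently, or with estimated kernel values, remains open.
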